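# OML from Indistinguishability Obfuscation: A Proof in Two Hybrids

Claude

*Autonomous unpublished manuscript*

**Abstract.** An OML scheme lets users run an AI model locally, but only on inputs that its owner has authorized. Cheng et al. [1] state that indistinguishability obfuscation (iO) and unforgeable signatures give a scheme that resists model extraction and permission forgery. We prove this with a one-time pad, a Lamport signature and two hybrid steps. The idea is to obfuscate the permission token instead of the model. The proof uses only polynomial security and allows any polynomial number of adaptive queries. It shows that forgery has negligible probability and that white-box extraction is no easier than extraction through an API, which is the best guarantee possible. It also replaces a step of the original argument that does not hold.

## 1. Introduction

The owner of an AI model may want to distribute it while keeping control over each use. Cheng et al. [1] formalize this goal as the OML (Open-access, Monetizable, Loyal) primitive. Their Theorem 2, which we take as the main theorem, says that iO suffices to achieve it. Their Theorems 1 and 3 limit what any scheme can do.

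### 1.1 The Extraction Problem

The construction in [1] obfuscates a circuit that checks a signature and then runs the model. The argument for extraction resistance [1, App. A.2] observes that an attack on this obfuscation would also work on the obfuscation of an equivalent, more tangled circuit. It calls this a contradiction.

However, iO predicts exactly that the attack works on both circuits or on neither, and neither is shown to be safe. Moreover, the argument uses no property of the model. It would apply to a constant model, which one authorized query reveals.

### 1.2 Requirements for a Complete Proof

- **An explicit extraction bound.** Theorem 2 of [1] leaves the extraction probability unspecified. It cannot be negligible for every model, because a user can learn from authorized answers. The strongest true statement is that the user gains nothing beyond those answers.
- **The same assumptions and adversary.** Queries must be allowed to depend on the published artifact and on earlier tokens. Subexponential security must not be assumed.
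- **Local inference.** The definitions in [1] would let the owner run the model and put the answer in the token. We exclude this by requiring the owner's key to be independent of the weights.

### 1.3 Our Contributions

1. **A short proof of the main theorem.** Algorithm 1 meets all three requirements. Its entire analysis is Appendix A.2. The only imported result is that secure signatures imply a pseudorandom generator.
2. **Elementary proofs of the two limits.** We also reprove Theorems 1 and 3 of [1], the latter by the classical ε-net argument [2]. The main proof uses neither.

### 1.4 Significance and Earlier Work

Feasibility results of this kind predate OML. The notion is essentially the *token-based obfuscation* of Goldwasser, Kalai, Popa, Vaikuntanathan and Zeldovich [3].

The closest construction to ours is functional encryption from garbled circuits [4, 5], in the single-ciphertext form used in [6]. There the ciphertext is a list of input labels and each key is a garbled circuit. That route needs only one-way functions, but it rests on the gate-by-gate analysis of Yao's garbling [7]. We keep its layout and use the iO that the theorem already assumes, which removes that analysis.

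The other ingredients are also known. The labels form a Lamport signature [8]. Disabling a branch of a circuit by moving a string outside the range of a generator is a technique of Sahai and Waters [9]. Verification keys that accept only one message appear in the splittable signatures of Koppula, Lewko and Waters [10]. Our contribution is their combination into a short, complete proof for OML.

## 2. The OML Primitive: Definitions and Results

### 2.1 Properties and Notation

All lengths are polynomial in the security parameter $\lambda$.

**Table 1. Notation.**

| Symbol | Meaning |
|---|---|
| $U(w,x)$ | Public polynomial-size circuit describing the model class (possibly universal) |
| $M=U(w,\cdot)$ | The model, with weights $w\in\{0,1\}^s$ and inputs $x\in\{0,1\}^n$ |
| $h$ | Input binding: any efficient injective map, such as the identity |
| $k_{\rm own}$ | The owner's secret key |
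| $p_x=\sigma(h(x),k_{\rm own})$ | Token for $x$ |
| $M_{\rm oml}(x,p)$ | The published artifact |
| $d$ | Distance on outputs, with $d(\bot,y)=\infty$ |

A scheme has **exact fidelity** if $M_{\rm oml}(x,p_x)=M(x)$ always holds. It has **protection** if it returns $\bot$ on every token that fails verification.

### 2.2 Security Guarantees and Adversarial Model

The weights and the adversary's side information are drawn from an arbitrary joint distribution. The adversary receives its side information and the full description of $M_{\rm oml}$. It then obtains tokens for up to $N={\rm poly}(\lambda)$ adaptively chosen inputs $x_i$. A fresh test input $x^*\notin\{x_i\}$ is drawn from the task distribution. The two experiments of [1] end as follows.

**Model extraction.** Before $x^*$ is drawn, the adversary outputs a circuit $M'$. It wins if $d(M'(x^*),M(x^*))\le\epsilon_{\rm utility}$.

**Permission forgery.** After seeing $x^*$, the adversary outputs $p^*$. It wins if $d(M_{\rm oml}(x^*,p^*),M(x^*))\le\epsilon_{\rm utility}$.

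A **black-box learner** plays the extraction experiment with no artifact and no tokens. It has the same side information, and its query $x_i$ is answered by $M(x_i)$. For recent work on the power of such learners, see [11].

### 2.3 Theoretical Foundations and Limits

We number the theorems as in [1]. Appendix A contains the proofs.

The first result says that no scheme can hide what its authorized answers reveal.

**Theorem 1 (Impossibility).** *In a scheme with exact fidelity, every black-box learner gives an extraction adversary with the same number of queries, the same winning probability and polynomial overhead. In any scheme, an unbounded adversary with unlimited queries can replicate the model to the accuracy of the authorized answers.*

The main theorem matches this limit.

**Theorem 2 (OML from iO).** *Assume iO and an existentially unforgeable signature scheme. For every model class there is an OML scheme with exact fidelity and protection, whose key $k_{\rm own}$ is independent of the weights, such that:*

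1. *Every efficient adversary wins the forgery experiment with negligible probability.*
2. *For every efficient extraction adversary $\mathcal A$, making $N$ queries in time $t$, there is a black-box learner $\mathcal B$, making $N$ queries in time $t'=t+(N+1)\,{\rm poly}(\lambda)$, with*
$$\big|\Pr[\mathcal A\text{ wins}]-\Pr[\mathcal B\text{ wins}]\big|\le{\rm negl}(\lambda).$$

The third result bounds the number of answers that suffice for learning.

**Theorem 3 (Query–security trade-off).** *Let $M$ belong to a class $\mathcal H\subseteq[0,1]^{\mathcal X}$ of pseudo-dimension at most $D$, where $D\ge1$ and $\mathcal X$ is any domain. Let $\hat g\in\mathcal H$ minimize the empirical squared loss on $N$ i.i.d. pairs $(x_i,M(x_i))$. If $\varepsilon,\delta\in(0,1)$ and*
$$N\ge\frac{11}{\varepsilon}\Big(2D\ln\frac{16}{\varepsilon}+\ln\frac2\delta\Big),\tag{1}$$
*then $\mathbb E_x(\hat g(x)-M(x))^2\le\varepsilon$ with probability at least $1-\delta$. In particular, preventing this outcome requires $N<70\,(D+\ln(1/\delta))/\varepsilon^2$.*

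**Implications.** Let $\beta(t,N)$ be the best winning probability of a black-box learner with time $t$ and $N$ queries. In the terminology of [1], Theorem 2 gives
$$\epsilon_{PF}(t,N)\le{\rm negl}(\lambda),\qquad \epsilon_{ME}(t,N)\le\beta(t',N)+{\rm negl}(\lambda).$$
By Theorem 1, no scheme with exact fidelity avoids the term $\beta$. This includes the scheme of [1].

## 3. From Principles to a Construction

### 3.1 Obfuscating the Token

The artifact holds the weights under a one-time pad, with one label authenticating each padded bit. A token is an obfuscated circuit that checks the labels, removes the pad and runs the model on one input. The labels stop the user from flipping bits and running the token on altered weights.

Let $G:\{0,1\}^\lambda\to\{0,1\}^{2\lambda}$ be a pseudorandom generator.

**Algorithm 1. OMLize with obfuscated tokens.**

1. **Key generation.** Sample a uniform pad $\pi\in\{0,1\}^s$, uniform seeds $k_{j,b}\in\{0,1\}^\lambda$ for $j\in[s]$ and $b\in\{0,1\}$, and signature keys $(sk,vk)$. These form $k_{\rm own}$. Write $v_{j,b}=G(k_{j,b})$.
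2. **Publication.** Set $c=w\oplus\pi$ and $\ell_j=k_{j,c_j}$ for each $j$. Publish $(c,\ell,vk)$.
3. **Authorization.** Given $z=h(x)$, form the circuit
$$T_z(x',c',\ell')=\begin{cases}U(c'\oplus\pi,\,x')&\text{if }h(x')=z\text{ and }G(\ell'_j)=v_{j,c'_j}\text{ for all }j,\\ \bot&\text{otherwise.}\end{cases}$$
Return the token $(P,\tau)$, where $P\leftarrow iO(T_z)$ and $\tau\leftarrow{\sf Sign}_{sk}(z,P)$.
4. **Execution.** $M_{\rm oml}(x,(P,\tau))$ returns $P(x,c,\ell)$ if $\tau$ is a valid signature on $(h(x),P)$ under $vk$. Otherwise it returns $\bot$.

### 3.2 Comparison and Costs

**Table 2. Routes to per-input authorization.**

| Route | Assumption | What the security proof needs | Tokens |
|---|---|---|---|
| Obfuscated wrapper [1] | iO, signatures | Incomplete (Section 1.1) | Short |
| Reusable garbling [3] | Learning with errors | Attribute-based encryption, homomorphic encryption, garbling | Short |
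| Garbled tokens [4–6] | One-way functions | Gate-by-gate simulation | Long |
| Function secret sharing [12] | Subexponential iO and one-way functions | Puncturing a key at each of $2^n$ inputs | Short |
| Algorithm 1 | iO, signatures | One generator step, one iO step | Long |

The price of the short proof is that token size and issuing time are polynomial in the size of the model. Theorem 2 of [1] places no bound on either, although its proposed construction has short tokens. Appendix A.4 shows how to recover short tokens under stronger assumptions. Short tokens with adaptive queries and polynomial security lead to the problem of succinct adaptive garbling, which has been solved from iO by much heavier methods [13].

## 4. Conclusion

Once the unused labels are disabled, each token has only one possible output other than $\bot$. Obfuscation then hides everything about the model except that output. This reduces white-box extraction to black-box learning, and the owner must control the remaining risk through the query budget.

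## Appendix A. Proofs for Section 2.3

**Standing assumptions.** "Efficient" means non-uniform probabilistic polynomial time. Drawing $x^*$ and testing the winning condition are efficient. The primitives have their standard meanings.

- **iO** [14]. For every polynomial-size circuit $C$, the circuit $iO(C)$ is produced in polynomial time and computes the same function as $C$. If $C_0$ and $C_1$ have equal size and compute the same function, no efficient test distinguishes $iO(C_0)$ from $iO(C_1)$ with non-negligible advantage. We pad the circuits in each construction and its proof to a common size.
- **Unforgeability.** An efficient algorithm with $vk$ and a signing oracle produces a valid signature on a new message with only negligible probability.
- **Generator.** $G$ runs in polynomial time, and its value on a uniform seed is indistinguishable from a uniform $2\lambda$-bit string. Such a $G$ exists because unforgeable signatures imply one-way functions [15], which imply pseudorandom generators [16].

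For Theorem 3 we make the usual measurability assumptions.

### A.1 Proof of Theorem 1

Run the learner. Answer each query $x$ by requesting $p_x$ and computing $M_{\rm oml}(x,p_x)=M(x)$. This reproduces the learner's experiment exactly.

With unlimited resources, tabulate $M_{\rm oml}(x,p_x)$ for every $x$. For infinite domains, [1] assumes exact answers and a class of finite pseudo-dimension containing $M$. Theorem 3, applied to each output coordinate, then makes the error arbitrarily small. ∎

### A.2 Proof of Theorem 2

Use Algorithm 1. Key generation does not read $w$, and step 4 gives protection. Exact fidelity holds because
$$T_{h(x)}(x,c,\ell)=U(c\oplus\pi,x)=M(x).$$

**Forgery resistance.** A winning token $(P,\tau)$ does not yield $\bot$, so $\tau$ is a valid signature on $(h(x^*),P)$. This message was never signed, since $x^*$ is fresh and $h$ is injective. The whole experiment can be run from $vk$ and a signing oracle, by sampling $\pi$ and the seeds directly. A win is therefore a signature forgery and has negligible probability.

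**Extraction resistance.** We change the experiment twice.

*Hybrid 1: disable the unused labels.* For every $j$, replace $v_{j,1-c_j}$ by an independent uniform $2\lambda$-bit string.

The string $c$ can be fixed before the seeds are drawn. Each seed $k_{j,1-c_j}$ is then uniform and enters the experiment only through its image under $G$. By pseudorandomness, applied once for each $j$, the winning probability changes negligibly.

The range of $G$ has at most $2^\lambda$ elements. So, except with probability at most $s2^{-\lambda}$,
$$\text{no }v_{j,1-c_j}\text{ lies in the range of }G.\tag{2}$$

*Hybrid 2: hardwire the answers.* On each query $x$, put $y=M(x)$ and obfuscate the following circuit in place of $T_{h(x)}$:
$$S_{x,y}(x',c',\ell')=\begin{cases}y&\text{if }x'=x,\ c'=c,\text{ and }G(\ell'_j)=G(\ell_j)\text{ for all }j,\\ \bot&\text{otherwise.}\end{cases}$$

Under (2), the two circuits compute the same function:

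- The test $h(x')=h(x)$ holds exactly when $x'=x$.
- The test $G(\ell'_j)=v_{j,c'_j}$ holds exactly when $c'_j=c_j$ and $G(\ell'_j)=G(\ell_j)$.
- When all tests pass, $T_{h(x)}$ returns $U(c\oplus\pi,x)=y$.

Replace the $N$ circuits one at a time. For the $i$-th replacement, fix by averaging all randomness used before the $i$-th obfuscation, subject to (2). This fixes the query $x_i$, however adaptively it was chosen, and hence fixes two equivalent circuits. The rest of the experiment is an efficient test applied to an obfuscation of one of them. By iO, the total change in winning probability is at most $s2^{-\lambda}+{\rm negl}(\lambda)$.

*The learner.* In Hybrid 2, the pad $\pi$ occurs only in $c=w\oplus\pi$. Hence $(c,\ell)$ is uniform and independent of the weights and the side information.

Let $\mathcal B$ sample a uniform $(c,\ell)$ and its own signature keys, and run $\mathcal A$ on the resulting artifact. When $\mathcal A$ requests a token for $x$, $\mathcal B$ queries $y=M(x)$, obfuscates $S_{x,y}$ and signs as in step 3. Finally, $\mathcal B$ outputs the circuit that $\mathcal A$ outputs. This is exactly Hybrid 2, and it uses $N$ queries and time $t+(N+1)\,{\rm poly}(\lambda)$. ∎

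### A.3 Proof of Theorem 3

Since $M\in\mathcal H$, the minimizer $\hat g$ agrees with $M$ on the sample. Also $\mathbb E(\hat g-M)^2\le\Pr[\hat g\ne M]$. It therefore suffices to show $\Pr[E]\le\delta$, where $E$ is the event that some $g\in\mathcal H$ with $\Pr[g\ne M]>\varepsilon$ agrees with $M$ on the sample. We use double sampling, as in [2].

**Counting patterns.** The families of sets $\{g>M\}$ and $\{g<M\}$ each have VC dimension at most $D$. For the first, take the values of $M$ as thresholds in the definition of pseudo-dimension. For the second, take complements and lower the thresholds slightly, which is possible because shattering involves finitely many functions.

Sauer's lemma [17] says that a family of VC dimension at most $D$ has at most $\Phi=\sum_{i\le D}\binom{2N}{i}$ patterns on $2N$ points. So the sets $\{g\ne M\}$ have at most $\Phi^2$ patterns. With $\theta=\varepsilon/16$,
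$$\Phi\le\theta^{-D}(1+\theta)^{2N}\le(16/\varepsilon)^De^{\varepsilon N/8}.$$

**Double sampling.** Draw a second sample of size $N$. Let $E'$ be the event that some $g$ has no disagreement with $M$ on the first sample and at least $\varepsilon N/2$ on the second. By Chebyshev's inequality, a witness to $E$ fails to witness $E'$ with probability at most $4/(\varepsilon N)$, which is at most $1/2$ by (1). Thus $\Pr[E]\le2\Pr[E']$.

Swap the $i$-th points of the two samples with probability $1/2$, independently for each $i$. This preserves their joint distribution. A fixed pattern with at least $\varepsilon N/2$ disagreements has all of them placed in the second sample with probability at most $2^{-\varepsilon N/2}$. Since $\tfrac12\ln2-\tfrac14>\tfrac1{11}$, condition (1) gives
$$\Pr[E]\le2\Phi^2\,2^{-\varepsilon N/2}\le2(16/\varepsilon)^{2D}e^{-\varepsilon N/11}\le\delta.$$

Finally, $\ln(16/\varepsilon)\le(\ln16)/\varepsilon$ and $99\ln2<70$. So the right side of (1) is at most $70(D+\ln(1/\delta))/\varepsilon^2$, and the last claim follows by contraposition. ∎

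### A.4 Additional Technical Notes

**On deterministic tokens.** Our $\sigma$ is randomized. To make it a function, derive its coins by applying a secret pseudorandom function to $z$. The proof then begins by replacing that function with a random one, and repeated queries receive stored tokens.

**On hidden inputs.** One may take $h$ to be a perfectly binding commitment and let $T_z$ and $S_{x,y}$ both check an opening of $z$. They remain equivalent, because $z$ opens only to $x$. As in the experiments of [1], each query is counted as a query on a specified input $x_i$.

**On short tokens.** The following variant adapts the function secret sharing scheme of [12], with the input-by-input argument of [18]. It is not needed for Theorem 2.

Let $F_K$ be a puncturable pseudorandom function with the same input and output lengths as $M$. This means that for each input $i$ one can derive a key that evaluates $F_K$ everywhere else, while $F_K(i)$ remains pseudorandom given that key. Assume that efficient tests have advantage at most $2^{-n}{\rm negl}(\lambda)$ against both $F$ and iO.

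Take $h$ to be the identity, and publish $vk$ and $Q=iO(M\oplus F_K)$. The token for $x$ is $u=F_K(x)$ with a signature on $(x,u)$. The artifact checks the signature and returns $Q(x)\oplus u$. Forgery resistance follows as before.

For extraction resistance, note that $u=M(x)\oplus Q(x)$. A learner can therefore issue tokens from $Q$, its oracle and its own signing key. It remains to show that $Q$ is indistinguishable from $iO(F_K)$, even given $M$.

Identify inputs with the integers $0,\dots,2^n-1$. Let $M_i$ equal $0$ on inputs below $i$ and equal $M$ elsewhere, so that $M_0=M$ and $M_{2^n}=0$. The functions $M_i\oplus F_K$ and $M_{i+1}\oplus F_K$ agree away from $i$. By iO, each may be written as one common circuit that uses the key punctured at $i$, with its own value at $i$ hardwired. By pseudorandomness, that value may be replaced by a uniform string, after which the two distributions coincide. Summing these four steps over all $2^n$ values of $i$ gives a negligible total advantage. ∎
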